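# A Capacity Theory of Overfitting and Memorization in Stochastic Interpolation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The unconstrained minimizer of a diffusion or flow matching objective returns its training samples. This paper determines what the minimizer does when the model can retain only $B$ nats about its $n$ training samples. We fix no architecture and no parametric family of data distributions. We reduce the optimal training loss to a one-sample problem and prove that memorization depends on the weight that the objective gives to the highest noise levels. If this weight stays positive, as in flow matching, small training loss forces memorization: polynomially many draws from an optimal model approximately reproduce almost the whole training set. If it vanishes, as in cosine noise prediction, EDM and logit-normal training, near-optimal models overfit without memorizing. Until the training loss per coordinate is negligible, no sampler or attack with subexponentially many outputs recovers a positive fraction of the training set. For discrete data and increasing weights, we find the exponential rate at which each training sample is generated. For Gaussian data and unimodal weights, we find the critical capacity for memorization, at which the extraction error jumps.

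## 1 Introduction

Diffusion and flow matching models are trained to denoise a finite data set, and the exact solution of this training problem can only reproduce that data set. Trained models sometimes do reproduce it (Carlini et al., 2023), yet they often generate new samples. A common explanation is limited capacity: a model that cannot store its training set must do something else. This explanation leaves open what the best model of a given size does.

Experiments show that copying depends strongly on model size relative to sample size (Yoon et al., 2023; Gu et al., 2023; Kadkhodaie et al., 2024). They also show that a train–test gap and copying are different phenomena, and that both vary across noise levels (Dodson et al., 2026; Kaiser and Kollmann, 2026). Changing the training procedure at high noise can reduce copying (Shah et al., 2025).

On the theoretical side, Li, Lin and Yu (2026) show that the oracle stochastic interpolant returns training samples. Under margin and concentrability assumptions, they bound the distance to the training set by the training error, and they identify overfitting with memorization. Other works locate the noise level at which closed-form models collapse onto the data (Biroli et al., 2024; Hunt et al., 2026), analyze random-feature and lazy training (Bonnaire et al., 2025; Latourelle-Vigeant et al., 2026), or measure the information that a generated sample carries about the model (Pai et al., 2026). Closest to our question, Buchanan et al. (2025) compare the losses of two specific denoisers on Gaussian mixtures and hypothesize that their crossover predicts memorization. Ye et al. (2025) separate the network sizes needed for the empirical and population scores. To our knowledge, neither the optimal loss at a given capacity nor the behavior of the models that attain it was known.

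We study both questions for an arbitrary data distribution in $\mathbb R^d$. Each standard objective is a denoising error integrated against a weight $w(\lambda)$, where $\lambda$ is the signal-to-noise ratio. The optimal loss defines a price $\tau$, the loss saved by one more nat per sample. We prove that the structure of every near-optimal model is governed by the comparison between $\tau$ and $w(0+)$.

The reason is that a denoiser sees a noisy training sample during training, whereas a generator starts from pure noise. A model can store just enough to finish identifying a sample once the noisy input has narrowed the candidates. Such a record lowers the training loss and is of no use for generating the sample. When $w(0+)<\tau$, optimality forces the model to store its records in this form. When $w(0+)>\tau$, optimality forces it to store the missing part as well.

The contributions are the following.

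- We determine the optimal training loss at every capacity, up to a term that is $O(\log n)$ for bounded weights. We also prove a non-asymptotic structure theorem for all near-optimal learners (Theorems 1 and 2).
- We prove a dichotomy for general high-dimensional data. Weights that vanish at high noise give overfitting without memorization, while weights that stay positive make small loss imply memorization (Theorems 3 and 4). The velocity and score objectives of Li, Lin and Yu have the same oracle but fall on opposite sides.
- We solve two cases exactly to leading order: arbitrary discrete data with increasing weights, and Gaussian data with unimodal weights (Theorems 5 and 6).

Our approach builds on source coding with decoder side information (Wyner and Ziv, 1976; Heegard and Berger, 1985). For i.i.d. Gaussian sources, Ng et al. (2012) solved a problem equivalent to the optimal value in Theorem 6, with $w$ in the role of a fading density. The results for general distributions, the statements about all near-optimal learners, and the consequences for generation are new. Guo and Li (2026) use space optimality in a similar spirit to explain hallucination.

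## 2 Preliminary: Stochastic Interpolation

Let $X$ be a data point, and let $Z_1$ and $\xi$ be independent standard Gaussian vectors. The linear stochastic interpolant (Albergo et al., 2025) is
$$Z_t=\alpha(t)X+\beta(t)Z_1+\gamma(t)\xi .$$
Put $\sigma^2=\beta^2+\gamma^2$, and assume that $\lambda=\alpha^2/\sigma^2$ decreases smoothly from $\infty$ to $0$. Given $X$, the rescaled state $\alpha Z_t/\sigma^2$ has the law of
$$Y_\lambda=\lambda X+W_\lambda ,$$
where $W$ is a standard Brownian motion. A denoiser $D(y,\lambda)$ specifies a velocity field and a score by
$$b=\frac{\sigma'}{\sigma}z+\frac{\alpha\lambda'}{2\lambda}D,\qquad s=\frac{\alpha D-z}{\sigma^2}.$$

Up to terms that do not involve $D$, the usual objectives on a training set $S=(X_1,\dots,X_n)$ have the form (Kingma and Gao, 2023)
$$\mathcal L_S(D)=\frac12\int_0^\infty w(\lambda)\,\frac1n\sum_{i=1}^n\mathbb E_W\|X_i-D(\lambda X_i+W_\lambda,\lambda)\|^2\,d\lambda .\tag{1}$$
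Velocity regression with uniform $t$ gives $w=\sigma^2|\lambda'|/(2\lambda)$. Score regression gives the reciprocal weight.

Stochastic generation has drift $b-\zeta s$ and noise $\sqrt{2\zeta}$. For the reverse-diffusion choice $\zeta=\sigma^2|\lambda'|/(2\lambda)$, it becomes
$$d\widehat Y_\lambda=D(\widehat Y_\lambda,\lambda)\,d\lambda+d\widehat W_\lambda,\qquad \widehat Y_0=0,\tag{2}$$
with output $\widehat Y_T/T$ at a terminal signal-to-noise ratio $T$.

### 2.1 Setting and Notation

The samples $X_i$ are i.i.d. from a law $\mu$ with finite second moment, and $\mu_n$ is their empirical law. The weight $w\ge0$ is integrable near zero and bounded on $[\delta,\infty)$ for each $\delta>0$. Logarithms are natural, and random elements take values in standard Borel spaces.

A **learner** is a randomized map $S\mapsto M$ together with a denoiser $D_M$. It has **capacity** $B>0$ if $I(S;M)\le B$. We write $r=B/n$. Any network with $P$ parameters of $k$ bits has capacity $Pk\log2$, however it is trained. A learner may depend on $\mu$, so only information about the particular training set is charged.

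From now on, $X=X_{i^\star}$ is a training sample with an independent uniform index $i^\star$. Thus $X\sim\mu$. A **record** is any random element $U$ jointly distributed with $X$. The Brownian motion $W$ is independent of the data, the learner and all records. Define
$$m(\lambda)=\mathbb E\|X-\mathbb E[X\mid Y_\lambda]\|^2,\qquad m_U(\lambda)=\mathbb E\|X-\mathbb E[X\mid U,Y_\lambda]\|^2,\qquad g_U=m-m_U\ge0 .$$
Both $m$ and $m_U$ are nonincreasing. The population denoiser is $D_\mu(y,\lambda)=\mathbb E[X\mid Y_\lambda=y]$, and its loss is $L_\mu=\frac12\int wm$.

For a learner, put $\ell_M(\lambda)=\mathbb E\|X-D_M(Y_\lambda,\lambda)\|^2$. Its expected training loss and its **gain** over $D_\mu$ are
$$L=\frac12\int_0^\infty w\,\ell_M,\qquad \Gamma(M)=\frac12\int_0^\infty w\,(m-\ell_M).$$
No test loss is below $L_\mu$, so the gain is a lower bound on the train–test gap. Let $\Gamma_n(B)$ be the supremum of the gain over learners of capacity $B$. Such a learner is **$\Delta$-optimal** if $\Gamma(M)\ge\Gamma_n(B)-\Delta$.

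A **generation procedure** is any randomized map from $M$ to a list $\mathcal Z$ of $N$ points. This includes deterministic and stochastic samplers, their discretizations, and white-box attacks. We measure memorization by the expected fraction of the training set that is reproduced:
$$\operatorname{Copy}(\rho)=\mathbb P\big(\operatorname{dist}(X,\mathcal Z)^2\le\rho d\big).$$
Finally, set $\iota_a(x)=\mathrm{KL}(P_{Y_a\mid X=x}\,\|\,P_{Y_a})$ and $\mathcal I_a=\mathbb E\,\iota_a(X)=I(X;Y_a)$.

## 3 Optimal Training under Limited Capacity

We first compute the best possible gain. We then describe the learners that come close to it. All proofs are in the appendix.

### 3.1 Reduction to a Single Sample

For a record $U$, define $G(U)=\frac12\int_0^\infty w\,g_U$. For a learner, let $Q_M=\mathbb E[\mu_n\mid M]$, and let $D_M^*$ be the exact denoiser of $Q_M$.

**Proposition 1.** *For every record $U$ and every $a>0$,*
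$$I(U;Y_a)=\frac12\int_0^a g_U,\qquad I(U;X)=\frac12\int_0^\infty g_U .\tag{3}$$
*For every learner of capacity $B$, we have $I(M;X)\le r$ and*
$$\ell_M=m_M+e_M,\qquad e_M(\lambda):=\mathbb E\|(D_M-D_M^*)(Y_\lambda,\lambda)\|^2 .\tag{4}$$

Capacity therefore bounds the area of the improvement $g_M$, and the weight determines where that area is most useful. Replacing $D_M$ by $D_M^*$ costs no capacity, so every $\Delta$-optimal learner satisfies $\frac12\int we_M\le\Delta$.

Define
$$V(r)=\sup_{I(U;X)\le r}G(U),\qquad \omega(x)=\sup\Big\{\tfrac12\int wf:\ 0\le f\le m,\ \tfrac12\int f\le x\Big\}.$$
By (3), $V\le\omega$. For every $\delta>0$,
$$\omega(x)\le\min\Big\{x\|w\|_\infty,\ \ \frac{m(0)}2\int_0^\delta w+x\sup_{\lambda\ge\delta}w(\lambda)\Big\}.\tag{5}$$
In particular, for a fixed weight, $\omega(x)=o(d)$ whenever $x=o(d)$ and $m(0)=O(d)$.

**Theorem 1.** *The function $V$ is concave and nondecreasing, with $V(0)=0$. For every $\mu$, $w$, $n$ and $B$,*
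$$V(B/n)-\omega(\log n)\le\Gamma_n(B)\le V(B/n).$$

Theorem 1 shows that storing the samples jointly gives almost no advantage over storing them separately. The next result shows that ordinary empirical risk minimization over a suitable class reaches this optimum. It uses the following normalization, which covers images with pixels in $[-1,1]$.

**Assumption 1.** *The data and the denoisers take values in the ball $\|x\|^2\le d$, and $A_w:=\int_0^\infty w(\lambda)(1+\lambda)^{-1}d\lambda<\infty$.*

The restriction on denoisers loses nothing, since projection onto the ball lowers the loss. The integral is finite for any objective that is truncated at a finite $T$.

**Proposition 2.** *Let Assumption 1 hold, and let $n,d\to\infty$ with $\log n=o(d)$ and $r=O(d)$.*

1. *There is a set of at most $e^B$ denoisers, chosen before seeing $S$, over which the minimizer of (1) is $o(d)$-optimal.*
2. *Suppose that the coordinates of $X$ are i.i.d. with a fixed law and that $r=Rd$. For each $\varepsilon>0$ there is a block length $k$ with the following property. Along multiples $d$ of $k$, some $(\varepsilon+o(1))d$-optimal learner has entropy $H(M)\le B$, and its denoiser is a softmax over $n$ stored items that uses $O(nd)$ evaluations of fixed functions of $k+1$ variables.*

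### 3.2 The Price of Capacity

A **price** at $r$ is a number $\tau$ such that $V(r')\le V(r)+\tau(r'-r)$ for all $r'\ge0$. By Theorem 1, a price exists and satisfies $0\le\tau\le V(r)/r$.

**Theorem 2.** *Let $M$ be $\Delta$-optimal, let $\tau$ be a price at $r$, and put $\eta=\Delta+\omega(\log n)$. Let $a>0$.*

1. *If $w$ is bounded and $w\le c<\tau$ on $(0,a]$, then*
$$I(M;Y_a)\le\frac{\eta+\|w\|_\infty\,(4\sqrt{\mathcal I_a}+5)}{\tau-c}.$$
2. *If $w\ge c>\tau$ on $(0,a]$, then for every $\theta>0$,*
$$m_M(\theta)\le\frac{c\,m_M(a)+2\eta/\theta}{c-\tau}.$$

Theorem 2 needs only a second moment. In the first case, the model may hold order $d$ nats about each sample, yet only $O(\eta+\sqrt d)$ of them are visible at signal-to-noise ratio $a$. In the second case, the accuracy reached at $a$ is already available, up to a constant factor and a small additive error, when $\theta$ is a large multiple of $\eta/d$. Such an input is almost pure noise.

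## 4 Generation under Limited Capacity

We now turn Theorem 2 into statements about generated samples. We begin with general data and then give two exact solutions.

### 4.1 A Dichotomy for General Data

If most of $\mu$ lies in a few small balls, training samples can be guessed without any model. Our first result excludes this situation.

**Assumption 2.** *There are constants $\rho_0,h>0$ such that every ball of squared radius $\rho_0d$ has $\mu$-mass at most $e^{-hd}$.*

**Theorem 3 (overfitting without memorization).** *Let Assumptions 1 and 2 hold, and suppose that $w(\lambda)\to0$ as $\lambda\downarrow0$. Fix $\varepsilon>0$ and $\rho<\rho_0$. Let $M$ be any $\Delta$-optimal learner, at any capacity, whose training loss satisfies $L\ge\varepsilon d$. Then every generation procedure with $N$ outputs satisfies*
$$\operatorname{Copy}(\rho)\le C\left(\sqrt{\frac{\Delta+\log n+\log N}{d}}+d^{-1/3}\right),$$
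*where $C$ depends only on $w,\varepsilon,\rho,\rho_0,h$.*

The constant $\varepsilon$ can be arbitrarily small. For example, take $\mu$ uniform on $[-1,1]^d$, $w\not\equiv0$ and $B=Rnd$. The Shannon lower bound (Cover and Thomas, 2006) gives $L\ge\varepsilon(R)d$ for every fixed $R$. For large $R$, the optimal training loss is an arbitrarily small fraction of the test loss, and still the copied fraction tends to zero. Equivalently, a learner that memorizes a fixed fraction of its training set is suboptimal by order $d$.

A more common measure of memorization is the probability that one generated sample is a copy. It also vanishes once the denoiser is replaced by its lower-loss version $D_M^*$, for which exact deterministic and stochastic generation both have output law $Q_M$.

**Corollary 1.** *In the setting of Theorem 3, draw $Z$ from $Q_M$. Then the unconditional law of $Z$ is exactly $\mu$, and*
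$$\mathbb P\Big(\min_i\|Z-X_i\|^2\le\rho d\Big)\le C\left(\sqrt{\frac{\Delta+\log n}{d}}+d^{-1/3}\right).$$

Weights that stay positive at high noise lead to the opposite conclusion.

**Theorem 4 (small loss forces memorization).** *Let Assumption 1 hold and let $T\ge1$. Suppose that $c_1\lambda^{-p}\le w(\lambda)\le c_2\lambda^{-p}$ on $(0,1]$ for some $p\in[0,1)$ and $c_1>0$, and that $\inf_{[1,T]}w>0$. Let $M$ be any $\Delta$-optimal learner at a capacity $B\ge A_wnd/c_1$. Fix $\rho,\varepsilon\in(0,1)$. Then*
$$N\ge\exp\{C(1+\Delta+\log n)\}$$
*independent runs of the sampler (2) with denoiser $D_M$ give*
$$\operatorname{Copy}(\rho)\ge1-\frac{C_0}{\rho}\Big(\frac Ld+\frac1T\Big)-\varepsilon .$$
*Here $C_0$ depends only on $c_1,p$, and $C$ depends only on $w,T,\rho,\varepsilon$.*

For $\Delta=O(\log n)$, the number of runs is polynomial in $n$ and independent of the dimension. The two theorems can also be compared at the common tolerance $\Delta=o(d)$, with $e^{o(d)}$ outputs. At the same small training loss per coordinate, one kind of objective exposes almost all training samples and the other exposes almost none.

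### 4.2 Discrete Data with Increasing Weights

Let $\mu$ be any law on $\mathcal A^d$, where $\mathcal A\subset[-1,1]$ is a fixed finite alphabet, and let $H$ be its entropy. The coordinates may be arbitrarily dependent. Denoisers take values in $[-1,1]^d$. Write $q_M(x)$ for the probability that $\widehat Y_T/T\to x$ as $T\to\infty$ in (2).

**Theorem 5.** *Let $w\le1$ be continuous and strictly increasing. For $0<r<H$, define $a$ by $\mathcal I_a=H-r$. The optimal training loss $L^*$ at capacity $B=nr$ satisfies*
$$0\le L^*-\frac12\int_0^a wm\le\log n+8\sqrt H+10 .$$
*Suppose further that $d\to\infty$, $\log n=o(d)$, and $\varepsilon d\le r\le H-\varepsilon d$ for a fixed $\varepsilon>0$. Then every $o(d)$-optimal learner satisfies*
$$\int_0^\infty\big|\ell_M-m\mathbf 1_{[0,a]}\big|=o(d),\qquad \mathbb E\big|\log q_M(X)+\iota_a(X)\big|=o(d).$$
*For every generation procedure and every fixed $\delta>0$,*
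$$\mathbb P\big(X\in\mathcal Z\ \text{ and }\ \iota_a(X)\ge\log N+\delta d\big)\to0 .$$

To leading order, an optimal model has the population error below $a$ and zero training error above $a$. It generates the training sample $x$ with probability $e^{-\iota_a(x)+o(d)}$, and no attack improves this exponent. The average exponent is $H-B/n$. It reaches zero at $B=nH$, which is the capacity of the memorizing oracle $M=S$.

### 4.3 Gaussian Data with Unimodal Weights

Let $\mu=\mathcal N(0,\Sigma)$. Assume that the eigenvalues $v_1,\dots,v_d$ of $\Sigma$ stay in a compact subset of $(0,\infty)$ and that their empirical law converges to $\nu$. Let $\log n=o(d)$ and $r/d\to R\in(0,\infty)$. Let $w$ be continuous, strictly increasing up to some $\lambda_*\in[0,\infty)$, and strictly decreasing afterwards.

For $a\ge0$, define $\kappa(a)$ and $\bar w$ by
$$\frac12\int\log_+\frac{a+\kappa(a)}{a+1/v}\,\nu(dv)=R,\qquad \bar w(a,\kappa)=\int_a^\infty\frac{(a+\kappa)\,w(\lambda)}{(\lambda+\kappa)^2}\,d\lambda .$$
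The critical capacity per coordinate is
$$R_c=\frac12\int\log_+(\kappa_cv)\,\nu(dv)\in[0,\infty],\qquad \kappa_c=\sup\{\kappa>0:\bar w(0,\kappa)>w(0+)\},$$
with $\sup\emptyset=0$. The **extraction error** of a sequence of learners is the infimum of $\liminf d^{-1}\mathbb E\operatorname{dist}(X,\mathcal Z)^2$ over generation procedures with $\log N=o(d)$.

**Theorem 6.** *If $R>R_c$, set $a=0$. If $R<R_c$, there is $a\in(0,\lambda_*)$ with $\bar w(a,\kappa(a))=w(a)$. In both cases put $\kappa=\kappa(a)$. Then*
$$\frac{\Gamma_n(B)}d\longrightarrow\Gamma^*:=\frac12\int\!\!\int_a^\infty w(\lambda)\Big(\frac1{\lambda+1/v}-\frac1{\lambda+\kappa}\Big)_+d\lambda\,\nu(dv).$$
*Every sequence of $o(d)$-optimal learners has extraction error*
$$\int v\,\nu(dv)\quad\text{if }R<R_c,\qquad\qquad \int\min(v,1/\kappa)\,\nu(dv)\quad\text{if }R>R_c .$$

Below $R_c$, access to the model gives no improvement over guessing the mean. Above $R_c$, the training samples can be extracted with the smallest error that any code of rate $R$ allows. When $0<R_c<\infty$, the error jumps at the threshold.

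## 5 Examples

The table lists the weights of standard objectives up to constant factors. The schedule of Li, Lin and Yu (2026) is $\alpha=1-t$, $\beta=t$, $\gamma=\sqrt{t(1-t)}$. A dagger marks a weight that must be truncated at a finite $T$ to satisfy Assumption 1.

| Objective | Weight $w(\lambda)$ | Result |
|---|---|---|
| Linear flow matching, uniform $t$ | $\lambda^{-1/2}$ | Theorem 4 |
| Li–Lin–Yu schedule, velocity † | $(1+4/\lambda)^{1/2}$ | Theorem 4 |
| Variational bound † | $1$ | Theorem 4 |
| Li–Lin–Yu schedule, score † | $(1+4/\lambda)^{-1/2}$ | Theorem 3 |
| Noise prediction, cosine schedule | $\sqrt\lambda/(1+\lambda)$ | Theorem 3 |
| EDM (Karras et al., 2022) | $(1+c/\lambda)\,e^{-(\log\lambda-c')^2/c''}$ | Theorem 3 |
| Logit-normal flow matching (Esser et al., 2024) | $(1+\lambda^{-1/2})^2e^{-(\log\lambda)^2/8}$ | Theorem 3 |

Without truncation, the score weight in the fourth row is covered by Theorem 5. The velocity weights in the first two rows have $R_c=0$ in Theorem 6, and the cosine weight has $R_c=\infty$.

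For a finite positive threshold, take $w=(1+4\lambda)/(1+\lambda)^2$. Then $\bar w(0,1)=1=w(0)$, so $\kappa_c=1$. For $\Sigma=vI_d$ with $v>1$, the critical capacity is $\frac12nd\log v$. At this capacity the extraction error falls from $v$ to $1$.

## 6 Conclusion and Future Work

At limited capacity, objectives with the same oracle have different minimizers. For near-optimal learners, whether overfitting produces memorization depends on the weight at high noise relative to the price of capacity.

The results describe the information-theoretic optimum. Proposition 2 shows that it is attainable, but we do not prove that standard networks trained by gradient descent approach it. The constant in Theorem 3 deteriorates as $\varepsilon\to0$, as it must, since the oracle memorizes under every positive weight. Measuring how far practical networks are from the optimum, and treating sample sizes with $\log n$ proportional to $d$, remain open.

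## Appendix A: Theoretical Proofs for the Main Text

We use two elementary facts throughout. First, if $P$ is a probability measure with density $f$ relative to a measure of mass at most one, then
$$\mathbb E_P(\log f)_-\le1/e,\tag{6}$$
because $\log t\le t/e$. Second, if $\|x\|^2\le d$, the denoiser $D_0(y,\lambda)$ that projects $y/(1+\lambda)$ onto this ball satisfies
$$\mathbb E\|x-D_0(\lambda x+W_\lambda,\lambda)\|^2\le d/(1+\lambda).\tag{7}$$

### A.1 Proof of Proposition 1

The I-MMSE theorem (Guo, Shamai and Verdú, 2005) states that $I(X;Y_a)=\frac12\int_0^am$ for every square-integrable $X$. Applied conditionally on $U$, it gives $I(X;Y_a\mid U)=\frac12\int_0^am_U$. Since $U-X-Y_a$ is a Markov chain, $I(U;Y_a)$ is the difference of these two quantities.

As $a\to\infty$, we have $Y_a/a\to X$ almost surely. Data processing and lower semicontinuity of mutual information give $I(U;Y_a)\to I(U;X)$. This proves (3). The same argument conditional on $U$, followed by the chain rule, gives for any two records and any $a\ge0$
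$$\frac12\int_a^\infty\big(m_U-m_{(U,U')}\big)=I(U';X\mid U,Y_a).\tag{8}$$

The sample $X$ is independent of $i^\star$, and the $X_i$ are independent. As in Bu et al. (2020),
$$I(M;X)\le I(M;X\mid i^\star)=\frac1n\sum_iI(M;X_i)\le\frac{I(M;S)}n\le r .$$
The conditional law of $X$ given $M$ is $Q_M$. Hence $D_M^*(Y_\lambda,\lambda)=\mathbb E[X\mid M,Y_\lambda]$, and (4) follows by orthogonality. ∎

### A.2 Proof of Theorem 1

Choose between two records with an independent coin, and include the coin in the record. This averages both $G$ and the information, so $V$ is concave. Monotonicity is immediate, and (3) gives $V(0)=0$.

Proposition 1 gives $\Gamma(M)\le G(M)\le V(r)$.

Conversely, take a record $U$ with $I(U;X)\le r$. Apply its channel independently to each $X_i$, set $M=(U_1,\dots,U_n)$, and use the denoiser $D_M^*$. Then $I(S;M)\le B$ and $m_{(M,i^\star)}=m_U$. The function $f=m_M-m_U$ lies between $0$ and $m$. By (8),
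$$\tfrac12\int f=I(i^\star;X\mid M)\le\log n .$$
Therefore $\Gamma(M)\ge G(U)-\omega(\log n)$. Take the supremum over $U$. ∎

### A.3 Proof of Proposition 2

**Lemma 1.** *For every record $U$ with $I=I(U;X)<\infty$, there is a discrete record $U'$ with $G(U')\ge G(U)$ and $H(U')\le I+\log(1+I)+5$.*

*Proof.* The strong functional representation lemma (Li and El Gamal, 2018) gives $U=f(X,\Xi)$, with $\Xi$ independent of $X$ and
$$H(U\mid\Xi)\le I+\log(1+I/\log2)+4\log2 .$$
The mean over $\xi\sim P_\Xi$ of the pair $\big(H(f(X,\xi)),G(f(X,\xi))\big)$ is $\big(H(U\mid\Xi),G((U,\Xi))\big)$, and $G((U,\Xi))\ge G(U)$. By Carathéodory's theorem, this mean is a convex combination of three such pairs. Choose among the three values of $\xi$ independently of $X$, and record the choice together with $f(X,\xi)$. This adds at most $\log3$ to the entropy. ∎

*Part 1.* Put $\delta=n^{-1/8}+d^{-1/2}$ and $r_0=r-\delta d$. If $r_0\le0$, the set $\{D_\mu\}$ suffices, since $V(r)\le\omega(\delta d)=o(d)$. Otherwise, concavity gives $V(r_0)\ge V(r)-V(\delta d)=V(r)-o(d)$. For large $d$, Lemma 1 then gives a discrete record with
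$$G(U)\ge V(r)-o(d),\qquad H(U)\le r_0+\sqrt d-1 .$$

Merge all values $u$ with $-\log P(u)>\sqrt n\,d$ into one symbol. By Markov's inequality, this symbol has probability $O(n^{-1/2})$. Using $D_0$ on it shows that $G$ drops by $o(d)$. The entropy does not increase, and now $\operatorname{Var}(\log P(U))\le\sqrt n\,d\,H(U)+1=O(\sqrt n\,d^2)$.

By Chebyshev's inequality, with probability $1-O(n^{-1/4})$,
$$-\sum_i\log P(U_i)\le nH(U)+n^{7/8}d\le B-n .$$
At most $e^{B-n}$ sequences satisfy this bound. Take their denoisers from Section A.2, together with $D_0$. This set has at most $e^B$ elements. By (7), $D_0$ has loss at most $A_wd/2$ on every training set. The empirical minimizer therefore has expected gain at least $V(r)-o(d)$.

*Part 2.* Let $V_k$ be the function $V$ in dimension $k$. Independent records on disjoint blocks add both gains and informations, so $k\mapsto V_k(Rk)$ is superadditive. It is $O(k)$ by (5). Hence $V_k(Rk)/k$ converges to a finite limit $V_\infty$. By concavity, $V_k(Rk-\sqrt k)/k$ has the same limit.

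For large $k$, Lemma 1 gives a discrete record of one block with $H(U)\le Rk$ and $G(U)\ge(V_\infty-\varepsilon/2)k$. Merge all but finitely many of its values, and call the result $\bar U$. By (8), $G(U)-G(\bar U)\le\omega(H(U\mid\bar U))$, which can be made smaller than $\varepsilon k/2$.

Apply $\bar U$ independently to each block $j$ of each sample $i$, obtaining symbols $u_{ij}$. Section A.2 shows that this learner is $(\varepsilon+o(1))d$-optimal. Its law $Q_M$ is a mixture of $n$ product measures. Let $\varphi_\lambda(\cdot\mid u)$ be the density of a noisy block given the symbol $u$, and let $D_u$ be the corresponding block denoiser. Block $j$ of $D_M^*(y,\lambda)$ equals
$$\sum_{i=1}^n\operatorname{softmax}_i\Big(\sum_l\log\varphi_\lambda(y_l\mid u_{il})\Big)\,D_{u_{ij}}(y_j,\lambda).\qquad∎$$

### A.4 Proof of Theorem 2

The main step is to show that any record can be made invisible below a chosen signal-to-noise ratio while keeping its effect above that ratio. The construction is a one-shot form of the binning of Wyner and Ziv (1976). We analyze it with likelihood decoding, as in Yassaee et al. (2013), and with a Poincaré bound on the information density, as in Polyanskiy and Verdú (2014). The bin size depends on the sample, which is why no assumption on $\mu$ is needed.

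**Lemma 2.** *For every record $U$ and every $a>0$, there is a record $U'$ with*
$$\frac12\int_0^\infty\big|g_{U'}-g_U\mathbf 1_{(a,\infty)}\big|\le4\sqrt{\mathcal I_a}+5 .$$

*Proof.* Write $Y=Y_a$. Let $\varphi(y)$ be its density and $\varphi(y\mid u)$ its density given $U=u$. Define
$$\Lambda(u,y)=\log\frac{\varphi(y\mid u)}{\varphi(y)},\qquad\Lambda=\Lambda(U,Y),\qquad\bar\Lambda=\mathbb E[\Lambda\mid X,U].$$
By (6), $\Lambda$ is integrable and $\mathbb E\Lambda_+\le\mathcal I_a+1/e$. Differentiating the Gaussian mixtures gives
$$\nabla_y\Lambda(u,y)=\mathbb E[X\mid U=u,Y=y]-\mathbb E[X\mid Y=y].$$
Given $(X,U)$, the vector $Y$ is Gaussian with covariance $aI_d$. The Gaussian Poincaré inequality yields
$$\mathbb E(\Lambda-\bar\Lambda)^2\le a\,g_U(a)\le a\,m(a)\le2\mathcal I_a .\tag{9}$$

*Construction.* Let $K=\lfloor\bar\Lambda_+/\log2\rfloor$. Put $U$ at a uniform position $j^\star$ in a list of length $2^K$. Fill the other positions with independent draws from the law of $U$, which we call decoys. Set $U'=(K,U_1,\dots,U_{2^K})$. The geometric law maximizes entropy at a given mean, so
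$$H(K)\le1+\log(1+\mathbb EK)\le1+\log\big(1.54\,(1+\mathcal I_a)\big).\tag{10}$$

*Below $a$.* Let $\Pi$ be the law under which $K$ has its true distribution and all list entries are independent draws from the law of $U$. The density of $(U',Y)$ relative to $\Pi\otimes P_Y$ is
$$2^{-k}\sum_je^{\Lambda(u_j,y)}\,\frac{\mathbb P(K=k\mid U=u_j,Y=y)}{\mathbb P(K=k)} .$$
Mutual information is at most the divergence from any product law. Bounding the conditional probabilities by one gives
$$I(U';Y)\le H(K)+\mathbb E\log\Big(2^{-K}\sum_je^{\Lambda(U_j,Y)}\Big).$$
For each fixed $y$, a decoy satisfies $\mathbb Ee^{\Lambda(U_j,y)}=1$. Apply Jensen's inequality over the decoys and use $2^K\ge e^{\bar\Lambda}/2$:
$$\frac12\int_0^ag_{U'}=I(U';Y)\le H(K)+\mathbb E\log(1+2^{-K}e^{\Lambda})\le H(K)+\log3+\mathbb E(\Lambda-\bar\Lambda)_+ .\tag{11}$$

*Above $a$.* Predict $j^\star$ with probabilities proportional to $e^{\Lambda(U_j,Y)}$. Conditional entropy is at most the log loss of this prediction. Jensen's inequality over the decoys and the bound $2^K-1\le e^{\bar\Lambda}$ give
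$$H(j^\star\mid U',Y)\le\mathbb E\log\big(1+(2^K-1)e^{-\Lambda}\big)\le\log2+\mathbb E(\bar\Lambda-\Lambda)_+ .$$
Since $U$ is determined by $(U',j^\star)$, this also bounds $I(U;X\mid U',Y)$. Given $(U,K)$, the list is independent of $X$, so $I(U';X\mid U)\le H(K)$. Compare both $m_U$ and $m_{U'}$ with $m_{(U,U')}$ and use (8):
$$\frac12\int_a^\infty|g_{U'}-g_U|\le I(U;X\mid U',Y)+I(U';X\mid U)\le H(K)+\log2+\mathbb E(\bar\Lambda-\Lambda)_+ .\tag{12}$$

By (9), the sum of (11) and (12) is at most $2H(K)+\log6+\sqrt{2\mathcal I_a}$. The claim follows from (10) and $\log(1+x)\le\sqrt x$. ∎

*Proof of the theorem.* For a record with finite information, define
$$J(U)=G(U)-\tau I(U;X)=\frac12\int_0^\infty(w-\tau)\,g_U .$$
The definition of a price gives $J(U)\le V(r)-\tau r$. Theorem 1 and Proposition 1 give $J(M)\ge V(r)-\eta-\tau r$. Hence every such record satisfies
$$J(U)\le J(M)+\eta .\tag{13}$$

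For part 1, apply Lemma 2 to the record $M$. The resulting $U'$ has finite information by (3). Since $0\le\tau\le\|w\|_\infty$, we have $|w-\tau|\le\|w\|_\infty$. Therefore
$$J(U')-J(M)\ge\frac12\int_0^a(\tau-w)\,g_M-\|w\|_\infty\big(4\sqrt{\mathcal I_a}+5\big).$$
The first term on the right is at least $(\tau-c)I(M;Y_a)$. Now use (13).

For part 2, let $U=(M,\theta X+W'_\theta)$, where $W'$ is an independent Brownian motion. Two independent Gaussian observations are equivalent to their sum, so $m_U(\lambda)=m_M(\lambda+\theta)$. The added information is $F:=\frac12\int_0^\theta m_M$. The added gain satisfies
$$G(U)-G(M)\ge\frac c2\int_0^a\big(m_M(\lambda)-m_M(\lambda+\theta)\big)d\lambda=cF-\frac c2\int_a^{a+\theta}m_M\ge cF-\frac{c\theta}2m_M(a).$$
By (13), $(c-\tau)F\le\eta+c\theta m_M(a)/2$. Finally, $F\ge\theta m_M(\theta)/2$. ∎

### A.5 Proof of Theorem 3

**Lemma 3.** *For every learner, every generation procedure and every $a>0$,*
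$$\mathbb E\Big(\iota_a(X)-\frac a2\operatorname{dist}(X,\mathcal Z)^2-\log N\Big)_+\le I(M;Y_a)+\log2 .$$

*Proof.* Let $\varphi_z$ be the density of $\mathcal N(az,aI_d)$, and put
$$f(\mathcal Z,y)=\log\Big(1+\frac1N\sum_{z\in\mathcal Z}\frac{\varphi_z(y)}{\varphi(y)}\Big).$$
Under the product of the laws of $\mathcal Z$ and $Y_a$, the mean of $e^f$ is $2$. The Donsker–Varadhan inequality and data processing give $\mathbb Ef(\mathcal Z,Y_a)\le I(M;Y_a)+\log2$.

Let $z$ be the point of $\mathcal Z$ nearest to $X$. We have $f\ge0$ and $f\ge\log(\varphi_z/\varphi)-\log N$. Given $(X,\mathcal Z)$, the mean of $\log(\varphi_z/\varphi)(Y_a)$ is $\iota_a(X)-a\|X-z\|^2/2$. ∎

*Proof of the theorem.* Set
$$a=\max\Big\{\sqrt{(\Delta+\log n+\log N)/d},\ d^{-1/3}\Big\}.$$
We must show that $\operatorname{Copy}(\rho)\le Ca$, so we may assume that $a$ is smaller than any fixed constant. The weight is bounded. Hence $\eta\le Ca^2d$, and we may assume that $\eta\le\varepsilon d/4$. By (7), $m(\lambda)\le d/(1+\lambda)$ and $\mathcal I_\lambda\le\lambda d/2$.

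*Step 1: the price is bounded below.* Choose $\theta=\theta(w,\varepsilon)$ with $\int w(\lambda)(1+\lambda+\theta)^{-1}d\lambda\le\varepsilon/2$. The record $U=\theta X+W'_\theta$ satisfies
$$G(U)\ge L_\mu-\varepsilon d/4,\qquad I(U;X)\le\theta d/2 .$$
On the other hand, $V(r)\le L_\mu-L+\eta\le L_\mu-3\varepsilon d/4$. Since $G(U)\le V(r)+\tau I(U;X)$, we obtain $\tau\ge\varepsilon/\theta$.

*Step 2: little information is visible at $a$.* For small $a$, we have $w\le\varepsilon/(2\theta)$ on $(0,a]$. Part 1 of Theorem 2 and $a\ge d^{-1/3}$ give
$$I(M;Y_a)\le C\big(a^2d+\sqrt{ad}+1\big)\le Ca^2d .$$

*Step 3: copying would require more.* Let $\psi(y,\lambda)=\log\int e^{\langle x,y\rangle-\lambda\|x\|^2/2}\mu(dx)$. Itô's formula gives $d\psi(Y_\lambda,\lambda)=\langle D_\mu,dY_\lambda\rangle-\frac12\|D_\mu\|^2d\lambda$. Since $\iota_a(x)=a\|x\|^2/2-\mathbb E\psi(ax+W_a,a)$, it follows that
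$$\iota_a(x)=\frac12\int_0^a\mathbb E\|x-D_\mu(\lambda x+W_\lambda,\lambda)\|^2d\lambda .\tag{14}$$

Fix $\lambda\le a$ and consider the event $\|X-D_\mu(Y_\lambda,\lambda)\|^2\le\rho_0d$. By Assumption 2, it would have probability at most $e^{-hd}$ if $X$ and $Y_\lambda$ were independent. Fano's inequality bounds its true probability by $(\mathcal I_a+\log2)/(hd)\le2a/h$.

Let $A$ be the event $\operatorname{dist}(X,\mathcal Z)^2\le\rho d$. The pair $(X,\mathcal Z)$ is independent of $W$, so (14) gives
$$\mathbb E[\mathbf 1_A\,\iota_a(X)]\ge\frac{a\rho_0d}2\Big(\mathbb P(A)-\frac{2a}h\Big).$$
Lemma 3 and Step 2 give
$$\mathbb E[\mathbf 1_A\,\iota_a(X)]\le\frac{a\rho d}2\,\mathbb P(A)+\log(2N)+Ca^2d .$$
Since $\log(2N)\le2a^2d$, these bounds imply $(\rho_0-\rho)\mathbb P(A)\le Ca$. ∎

### A.6 Proof of Corollary 1

The pairs $(M,Z)$ and $(M,X)$ have the same law, so $Z\sim\mu$. Put $N=nd$. Call a point $z$ heavy if the ball of squared radius $\rho d$ around it has $Q_M$-mass at least $1/N$.

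A list of $N$ independent draws from $Q_M$ meets the ball around a heavy point with probability at least $1/2$. For this generation procedure,
$$\mathbb P(Z\text{ is heavy})=\mathbb P(X\text{ is heavy})\le2\operatorname{Copy}(\rho).$$
If $z$ is not heavy, the expected number of training samples in its ball, given $M$, is less than $n/N=1/d$. Since $Z$ and $S$ are independent given $M$, the required probability is at most $2\operatorname{Copy}(\rho)+1/d$. Apply Theorem 3 and use $\sqrt{(\log d)/d}\le Cd^{-1/3}$. ∎

### A.7 Proof of Theorem 4

We use a covering version of the importance sampling bound of Chatterjee and Diaconis (2018).

**Lemma 4.** *Let $Z$ be jointly distributed with $(X,M)$, and let $\pi_M$ be a probability kernel with $\mathbb E\,\mathrm{KL}(P_{Z\mid X,M}\|\pi_M)\le\mathcal K$. Let $\mathcal Z$ consist of $N\ge e^{(\mathcal K+1)/\delta}\log(1/\delta)$ independent draws from $\pi_M$, where $\delta\in(0,1)$. Then for every $t\ge0$,*
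$$\mathbb P\big(\operatorname{dist}(X,\mathcal Z)^2>t\big)\le\mathbb P\big(\|X-Z\|^2>t\big)+2\delta .$$

*Proof.* Put $f=dP_{Z\mid X,M}/d\pi_M$ and $F=e^{(\mathcal K+1)/\delta}$. By (6) and Markov's inequality, $\mathbb P(f(Z)>F)\le\delta$. Define
$$u=\mathbb P\big(\|X-Z\|^2\le t,\ f(Z)\le F\mid X,M\big).$$
The ball of squared radius $t$ around $X$ has $\pi_M$-mass at least $u/F$. The list misses it with conditional probability at most $e^{-Nu/F}\le\delta^u\le1-u+\delta$. Take expectations. ∎

*Proof of the theorem.* Put $x=1+\Delta+\log n$.

*Step 1: the posterior is accurate at a very small signal-to-noise ratio.* We have
$$\tau\le\frac{L_\mu}r\le\frac{A_wd}{2r}\le\frac{c_1}2,\qquad m_M(1)\le\frac{2L}{c_1}.$$
We claim that, for a constant $C_1=C_1(c_1,p)\ge2/c_1$,
$$m_M(\theta)\le C_1\big(L+\eta\,\theta^{p-1}\big),\qquad0<\theta\le1 .\tag{15}$$
For $p=0$, this is part 2 of Theorem 2 with $a=1$. For $p>0$, apply that statement with $a=2^{-k}$, $\theta=2^{-k-1}$ and $c=c_12^{pk}$:
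$$m_M(2^{-k-1})\le\frac{m_M(2^{-k})}{1-2^{-pk-1}}+\frac{8\eta}{c_1}\,2^{(1-p)k}.$$
The product $\prod_{k\ge0}(1-2^{-pk-1})^{-1}$ is finite. Iteration proves (15) at dyadic points, and monotonicity extends it to all $\theta$.

Take $\theta=\min\{1,Ax/d\}$ for a large constant $A\ge1$. If $\theta<1$, then (5) with $\delta=x/d$ gives $\eta\le Cd^px^{1-p}$. Hence $\eta\theta^{p-1}\le CA^{p-1}d$. If $\theta=1$, use $m_M(1)\le C_1L$. In both cases, a suitable $A=A(w,\rho,\varepsilon)$ gives
$$m_M(\theta)\le C_1L+\varepsilon\rho d/8,\qquad\theta d\le Ax .\tag{16}$$

*Step 2: a path that ends near $X$.* Draw $X'$ from the posterior law of $X$ given $(M,Y_{[0,\theta]})$, conditionally independently of $X$. Let $\widetilde Y=Y$ on $[0,\theta]$, and set
$$\widetilde Y_\lambda=Y_\theta+(\lambda-\theta)X'+W_\lambda-W_\theta,\qquad\theta\le\lambda\le T .$$
Then $(M,X',\widetilde Y)$ has the same law as $(M,X,Y)$, and $\mathbb E\|X-X'\|^2=2m_M(\theta)$. Thus $Z=\widetilde Y_T/T$ satisfies
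$$\mathbb E\|X-Z\|^2\le4m_M(\theta)+2d/T .\tag{17}$$
Given $M$, the path $\widetilde Y$ depends on $X$ only through $Y_{[0,\theta]}$. Therefore $I(X;\widetilde Y\mid M)=I(X;Y_\theta\mid M)\le\theta d/2$.

*Step 3: this path is close to the sampler in relative entropy.* Let $\mathbb Q_M$ be the law of (2) on $[0,T]$. The drift is bounded, so this law is well defined. Girsanov's theorem gives
$$\mathbb E\,\mathrm{KL}(P_{Y\mid X,M}\|\mathbb Q_M)=\frac12\int_0^T\ell_M .$$
Subtracting $I(X;Y_{[0,T]}\mid M)=\frac12\int_0^Tm_M$ yields $\mathbb E\,\mathrm{KL}(P_{Y\mid M}\|\mathbb Q_M)=\frac12\int_0^Te_M$. Since $P_{\widetilde Y\mid M}=P_{Y\mid M}$ and $\frac12\int we_M\le\Delta$,
$$\mathbb E\,\mathrm{KL}(P_{\widetilde Y\mid X,M}\|\mathbb Q_M)\le\frac{\theta d}2+\frac{\Delta}{\inf_{(0,T]}w}\le Cx .$$
By data processing, the same bound holds for $Z$ and the output law of the sampler.

Apply Lemma 4 with $\delta=\varepsilon/4$ and $t=\rho d$. Markov's inequality, (16) and (17) give
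$$1-\operatorname{Copy}(\rho)\le\frac{4C_1L/d+2/T}{\rho}+\varepsilon .\qquad∎$$

### A.8 Proof of Theorem 5

*The optimal loss.* By (3) with $U=X$, we have $\frac12\int_0^\infty m=H$. Thus $a$ exists and $\frac12\int_a^\infty m=r$. For any learner of capacity $B$, put
$$u=I(M;Y_a)=\frac12\int_0^ag_M,\qquad u'=H(X\mid M,Y_a)=\frac12\int_a^\infty m_M .$$
The bound $I(M;X)=u+r-u'\le r$ gives $u\le u'$. Since $w$ is increasing, (4) yields
$$L-\frac12\int_0^awm\ \ge\ \frac12\int_0^a\big(w(a)-w\big)g_M+w(a)(u'-u)+\frac12\int_0^\infty we_M .\tag{18}$$
All three terms on the right are nonnegative. This proves the lower bound on $L^*$.

For the upper bound, apply Lemma 2 to $U=X$, and put $E=4\sqrt H+5$. The resulting record has information at most $r+E$ and gain at least $\frac12\int_a^\infty wm-E$. Since $V$ is concave and $0\le V(x)\le x$, it is $1$-Lipschitz. Thus $V(r)\ge\frac12\int_a^\infty wm-2E$. Theorem 1 gives the stated bound.

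*The error profile.* Since $\varepsilon d\le\mathcal I_a\le ad/2$, we have $a\ge2\varepsilon$. Rounding each coordinate of $Y_\lambda/\lambda$ to $\mathcal A$ shows that $m(\lambda)\le Cde^{-c\lambda}$. Together with $r\ge\varepsilon d$, this bounds $a$ from above.

For an $o(d)$-optimal learner, each term on the right of (18) is $o(d)$. In particular, $u'-u=o(d)$. Since $g_M\le d$ and $e_M\le4d$, every fixed $\delta\in(0,\varepsilon)$ satisfies
$$u\le\frac{\delta d}2+\frac{o(d)}{w(a)-w(a-\delta)},\qquad\frac12\int_0^\infty e_M\le2\delta d+\frac{o(d)}{w(\delta)} .$$
The denominators stay bounded away from zero as $d\to\infty$. Letting $\delta\downarrow0$ afterwards shows that $u$, $u'$ and $\int e_M$ are all $o(d)$. This proves the statement about $\ell_M$. The statement about arbitrary generation procedures follows from Lemma 3, $u=o(d)$ and Markov's inequality.

*The generation probabilities.* Bayes' formula gives
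$$-\log Q_M(X)=-\log P(X\mid M,Y_a)+\log\frac{\varphi_X(Y_a)}{\varphi(Y_a)}-\log\frac{\varphi(Y_a\mid M)}{\varphi(Y_a)} .$$
The first term on the right is nonnegative and has mean $u'$. By (9) with $U=X$, the second is within $\sqrt{2H}$ of $\iota_a(X)$ in $L^1$. By (6), the third has $L^1$ norm at most $u+1$. Hence $\mathbb E|\log Q_M(X)+\iota_a(X)|=o(d)$.

It remains to compare $Q_M$ with $q_M$. Given $X=x$, the event $Y_T/T\to x$ has probability one. Data processing and Girsanov's formula, with $T\to\infty$, give
$$\mathbb E[-\log q_M(X)]\le\frac12\int_0^\infty\ell_M=H(X\mid M)+\frac12\int_0^\infty e_M .$$
Thus $\mathbb E\log\big(Q_M(X)/q_M(X)\big)\le\frac12\int e_M$. By (6), the mean absolute value of this logarithm is at most $\frac12\int e_M+1=o(d)$. ∎

### A.9 Proof of Theorem 6

*Step 1: the parameters.* Suppose that $f$ is positive on $(a,\bar a)$ and negative on $(\bar a,\infty)$. Then
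$$u\longmapsto(\bar a+u)^2\int_a^\infty\frac{f(\lambda)}{(\lambda+u)^2}\,d\lambda\quad\text{is strictly decreasing on }(0,\infty).\tag{19}$$
Indeed, $(\bar a+u)/(\lambda+u)$ decreases in $u$ for $\lambda<\bar a$ and increases for $\lambda>\bar a$.

The function $w-w(0+)$ either has constant sign or has this sign pattern with $a=0$. Hence $\bar w(0,\kappa)>w(0+)$ for $\kappa<\kappa_c$, and $\bar w(0,\kappa)<w(0+)$ for $\kappa>\kappa_c$.

If $R>R_c$, then $\kappa(0)>\kappa_c$, so $\bar w(0,\kappa(0))<w(0+)$. If $R<R_c$, then $\lambda_*>0$ and $\kappa(0)<\kappa_c$. In that case, the continuous function $\bar w(a,\kappa(a))-w(a)$ is positive near $0$ and negative at $\lambda_*$. This gives the required root.

In both cases put $\tau=\bar w(a,\kappa)$, which is a weighted average of $w$ over $(a,\infty)$. By unimodality, there is a finite $\bar a>a$ such that $w-\tau$ is negative on $(0,a)$, positive on $(a,\bar a)$, and negative on $(\bar a,\infty)$. Define
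$$\Phi(u)=\int_a^\infty\frac{w(\lambda)-\tau}{(\lambda+u)^2}\,d\lambda .$$
Then $\Phi(\kappa)=0$. By (19), $\Phi$ is positive below $\kappa$ and negative above it.

*Step 2: an exact identity.* Work in the eigenbasis of $\Sigma$. For a record $U$ with finite information, let $m_j$ be the contribution of coordinate $j$ to $m_U$. It is positive everywhere, since otherwise (3) would give infinite information.

Update the estimate at $\lambda$ linearly using the increment $Y_{\lambda+t}-Y_\lambda$. This gives $m_j(\lambda+t)\le m_j(\lambda)/(1+tm_j(\lambda))$, so $1/m_j(\lambda)-\lambda$ is nondecreasing. Let $\kappa_j\ge1/v_j$ be its value at $\bar a$. Then $m_j\ge1/(\lambda+\kappa_j)$ before $\bar a$, and the reverse inequality holds after $\bar a$. By (3),
$$G(U)-\tau I(U;X)=\frac12\sum_j\int_{1/v_j}^{\kappa_j}\Phi-\frac12\int_0^a(\tau-w)\,g_U-\frac12\sum_j\int_a^\infty|w-\tau|\,\Big|m_j-\frac1{\lambda+\kappa_j}\Big| .\tag{20}$$
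The first sum is largest when $\kappa_j=\max(\kappa,1/v_j)$. Its value is then $(\Gamma^*-\tau R)d+o(d)$. Hence $V(r)\le\Gamma^*d+o(d)$.

*Step 3: attainment.* Let $U$ consist of independent Gaussian observations of the coordinates, with precisions $(\kappa-1/v_j)_+$. Then
$$g_U(\lambda)=\sum_j\Big(\frac1{\lambda+1/v_j}-\frac1{\lambda+\kappa}\Big)_+ .$$
If $a>0$, the weight is bounded, and we replace $U$ by the record from Lemma 2. In both cases we obtain information $Rd+o(d)$ and gain $\Gamma^*d+o(d)$. Concavity of $V$ gives $V(r)\ge\Gamma^*d-o(d)$. Theorem 1 then gives $\Gamma_n(B)/d\to\Gamma^*$.

Now let $M$ be $o(d)$-optimal and take $U=M$ in (20). The left side is at least $(\Gamma^*-\tau R)d-o(d)$. Therefore both subtracted terms are $o(d)$, and the first sum is within $o(d)$ of its maximum.

*Step 4: extraction for $R<R_c$.* Fix $\theta\in(0,a)$. On $(0,\theta]$, the function $\tau-w$ is bounded below by a positive constant. Hence $I(M;Y_\theta)=o(d)$. Lemma 3 and the formula $\mathcal I_\theta=\frac12\sum_j\log(1+\theta v_j)$ give
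$$\liminf\frac1d\,\mathbb E\operatorname{dist}(X,\mathcal Z)^2\ge\int\frac{\log(1+\theta v)}\theta\,\nu(dv).$$
Letting $\theta\downarrow0$ gives the lower bound $\int v\,d\nu$. The list $\{0\}$ attains it.

*Step 5: extraction for $R>R_c$.* The point of $\mathcal Z$ nearest to $X$ has mutual information at most $r+\log N$ with $X$. By the Gaussian reverse water-filling formula (Cover and Thomas, 2006), information $\frac12\sum_j\log_+(\kappa v_j)$ allows mean squared error no smaller than $\sum_j\min(v_j,1/\kappa)$. Continuity in the rate gives the lower bound.

For the upper bound, fix $\delta\in(0,\kappa)$. Each index with $\kappa_j<\kappa-\delta$ reduces the first sum in (20) from its maximum by at least $\frac12\int_{\kappa-\delta}^\kappa\Phi>0$. There are therefore only $o(d)$ such indices. Since $1/\kappa_j\le v_j$ and $\delta$ is arbitrary,
$$\sum_j1/\kappa_j\le\sum_j\min(v_j,1/\kappa)+o(d).$$
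For fixed $\theta\in(0,\bar a)$, the function $w-\tau$ is bounded below on $(0,\theta]$ by a positive constant. The last term of (20) then gives
$$m_M(\theta)\le\frac1\theta\int_0^\theta m_M\le\sum_j\min(v_j,1/\kappa)+o(d).$$
By a diagonal argument, this also holds along some sequence $\theta=\theta_d\to0$.

Let $Z=D_M^*(Y_\theta,\theta)$. Let $\pi_M$ be the law of $D_M^*(W'_\theta,\theta)$ given $M$, which is the result of denoising pure noise. Data processing gives
$$\mathbb E\,\mathrm{KL}(P_{Z\mid X,M}\|\pi_M)\le\tfrac\theta2\operatorname{Tr}\Sigma=o(d).$$
Apply Lemma 4 with $\delta\to0$ slowly enough that $\log N=o(d)$, and add the origin to the list. Integrate the tail bound over $0\le t\le2\operatorname{Tr}\Sigma$ to obtain
$$\mathbb E\operatorname{dist}(X,\mathcal Z)^2\le m_M(\theta)+4\delta\operatorname{Tr}\Sigma+\mathbb E\big(\|X\|^2-2\operatorname{Tr}\Sigma\big)_+ .$$
The last term is $O(\sqrt d)$, because $\operatorname{Var}\|X\|^2=O(d)$. The extraction error is therefore at most $\int\min(v,1/\kappa)\,d\nu$. ∎
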